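# On the Invariant Cones of a Competitive Multi-Virus SIS Networked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gracy, Ye, Anderson and Uribe showed that the networked susceptible-infected-susceptible (SIS) model with three competing viruses preserves no orthant order. We study how far this extends to other state-independent cones, convex or of higher rank, for any number of viruses on strongly connected networks. First, we show that an open set of tri-virus systems, and every system of identical viruses, is monotone with respect to a polyhedral cone. Next, we prove a lower bound that holds for almost all healing rates. If the system is monotone with respect to a cone of rank $r$ with nonempty interior, then at most $r+1$ viruses are present at any limit point of a trajectory that starts with all viruses present. If $r=1$, all but two fixed viruses die out exponentially on these trajectories. For every $r\ge1$, the number $r+1$ is attained on an open set of parameters. Finally, for every odd number $n\ge3$ of nodes, we construct an open set of tri-virus systems that have no invariant $r$-solid cone of rank $r$ for any $1\le r<3n$.

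## I. Introduction

In a competitive networked SIS model, several viruses spread among connected populations, and each individual carries at most one of them [3]. Much of the theory for two viruses rests on the fact that the flow preserves the order given by an orthant [4], [5]. Gracy, Ye, Anderson and Uribe proved that this fails for three viruses [1, Theorem 1], [2, Theorem 1]. They concluded that monotone systems theory is unavailable for the tri-virus model.

Their proof examines the signs of the Jacobian, so it excludes orthants only. Monotone systems theory also covers general convex cones. It extends further to cones of higher rank, where rank two leads to Poincaré–Bendixson theorems [7], [8]. Hence one may hope to recover the theory by choosing a better cone. We show that this is sometimes possible, but that generically each additional coexisting virus costs one unit of rank. The contributions are the following.

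i) If two viruses each dominate all the remaining ones entrywise, the system is monotone with respect to an explicit polyhedral cone; see Theorem 1. This includes the identical viruses of [1, Theorem 4].

ii) We bound from below the rank of every invariant cone with nonempty interior; see Theorem 2. For instance, an exponentially stable equilibrium with $q$ viruses forces rank at least $q-1$.

iii) For almost all healing rates, such a cone of rank $r$ allows at most $r+1$ viruses to coexist in the limit, provided all viruses are initially present; see Theorem 3.

iv) The bound $r+1$ is attained for every $r\ge1$; see Theorem 4.

v) For odd $n\ge3$, some tri-virus networks robustly have no invariant $r$-solid cone of rank $r$ for any $1\le r<3n$; see Theorem 5.

### Paper Outline

Section II gives the model, the definitions and the related work. Section III constructs monotone systems. Sections IV and V prove the lower bounds, and Section VI shows that they are sharp. Section VII treats networks without invariant cones. Section VIII gives a small example, and Section IX concludes.

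### Notations

Let $[n]=\{1,\dots,n\}$, and let $\mathbf 0$ and $\mathbf 1$ be the all-zero and all-one vectors. Inequalities between vectors or matrices are entrywise, and $a\gg b$ means strict inequality in every entry. The entrywise positive and negative parts of $a$ are $a^+,a^-\ge\mathbf 0$. The spectral radius of $M$ is $\rho(M)$. We write $v\in\mathbb R^{mn}$ in blocks as $(v^1,\dots,v^m)$, with $v^k\in\mathbb R^n$.

## II. Problem Formulation

### A. Model

Take $m\ge2$ viruses and $n\ge2$ nodes. Let $x_i^k$ be the fraction of node $i$ infected by virus $k$, and let $s=\mathbf 1-\sum_kx^k$ be the vector of susceptible fractions. With healing matrices $D^k=\operatorname{diag}(\delta_i^k)$ and infection matrices $B^k=[\beta_{ij}^k]$, the model of [1], [3] is

$$\dot x^k=A^k(s)x^k,\qquad A^k(s):=-D^k+\operatorname{diag}(s)B^k,\qquad k\in[m].\tag{1}$$

Its Jacobian is given by

$$(J(x)v)^k=A^k(s)v^k-\operatorname{diag}(B^kx^k)\,w,\qquad w:=\sum_{l}v^l.\tag{2}$$

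### B. Assumptions and Preliminary Lemmas

The following assumption is in force throughout.

**Assumption 1.** All $\delta_i^k$ are positive, and each $B^k$ is nonnegative and irreducible.

The state space $\mathcal D=\{x\ge\mathbf 0:s\ge\mathbf 0\}$ is positively invariant [3, Lemma 1]. System (1) is *monotone with respect to* a set $C\subset\mathbb R^{mn}$ if any two solutions in $\mathcal D$ with $x(0)-y(0)\in C$ satisfy $x(t)-y(t)\in C$ for all $t\ge0$. We then call $C$ *invariant*.

We use the terminology of [8]. A *cone of rank $r$* is a closed set $C$, stable under multiplication by all real scalars, whose largest linear subspace has dimension $r$. It is

- *solid* if it has nonempty interior;
- *$r$-solid* if $W\setminus\{0\}\subset\operatorname{int}C$ for some $r$-dimensional subspace $W$;
- *complemented* if some subspace of codimension $r$ meets it only at $0$.

A *proper cone* is a closed convex cone $K$ with nonempty interior and $K\cap(-K)=\{0\}$. If a proper cone $K$ is invariant, then $K\cup(-K)$ is an invariant solid cone of rank one.

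The next lemma is the usual infinitesimal test for monotonicity; compare [11] for convex cones.

**Lemma 1.** Let $C$ be closed and stable under multiplication by positive scalars. Then $C$ is invariant if and only if $e^{tJ(x)}C\subset C$ for all $x\in\mathcal D$ and $t\ge0$. It suffices to check this for $x\in\operatorname{int}\mathcal D$.

*Proof:* The last claim follows by continuity. Let $\phi_t$ be the flow, and suppose $C$ is invariant. For $x\in\operatorname{int}\mathcal D$, $v\in C$ and small $\epsilon>0$, we have $(\phi_t(x+\epsilon v)-\phi_t(x))/\epsilon\in C$. Thus the derivative $\phi_t'(x)$ preserves $C$, and so does $e^{tJ(x)}=\lim_N\phi_{t/N}'(x)^N$.

Conversely, the vector field is quadratic, so the difference $v=x-y$ of two solutions satisfies $\dot v=J((x+y)/2)v$. Since $\mathcal D$ is convex, the transition matrix of this equation is a limit of products of matrices that preserve $C$. ∎

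### C. Monotone systems and competitive SIS models

For $m=2$, the orthant $\{v^1\ge\mathbf 0\ge v^2\}$ is invariant [4, Lemma 3.3]. For $m=3$, the signed graph of the Jacobian has a negative triangle, and [1], [2] apply the orthant test of [6]. To our knowledge, no other cones have been constructed or excluded for $m\ge3$ on networks. The higher-rank cones considered here include the sign-variation cones of $k$-cooperative systems [9] and the quadratic cones of dominance theory [10].

Several of our tools have precedents. Reordering the compartments makes the two-type contact process monotone [12], and Theorem 1 uses a partial order in the same spirit. Dominant eigenvalues and eigenvectors are standard obstructions to invariant convex cones of matrices [13], [14]. The concatenation argument in Lemma 4 is an elementary relative of the convexity of the joint spectrum [15]. Competitive systems in $\mathbb R^m$ are known to preserve a cone of rank $m-1$ [8, Section 1], and Theorem 4 adapts this to a network with one slow node.

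### D. Problem Statements

We address the following questions.

i) Can a tri-virus system be monotone with respect to a proper cone?

ii) How many viruses can coexist if a solid cone of rank $r$ is invariant?

iii) Does every tri-virus system have an invariant $r$-solid cone of some rank $1\le r<3n$?

## III. Can a tri-virus system be monotone?

The answer is yes. Define

$$K=\Big\{v:\ v^1\ge\sum_{k\ge3}(v^k)^-,\quad -v^2\ge\sum_{k\ge3}(v^k)^+\Big\}.$$

At each node, this is stochastic dominance for a partial order on the compartments. Virus 1 is on top, virus 2 is at the bottom, and the other compartments are mutually incomparable.

**Theorem 1.** Suppose that $D^k\ge D^l$ and $B^k\le B^l$ for all $k\ge3$ and $l\in\{1,2\}$. Then $K$ is a proper polyhedral cone, and system (1) is monotone with respect to $K$.

*Proof:* The set $K$ is described by the inequalities

$$f_{i,U}(v):=v_i^1+\sum_{k\in U}v_i^k\ge0,\qquad g_{i,U}(v):=v_i^2+\sum_{k\in U}v_i^k\le0,$$

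for $i\in[n]$ and $U\subset\{3,\dots,m\}$. Its interior contains $(\mathbf 1,-\mathbf 1,\mathbf 0,\dots,\mathbf 0)$. If $\pm v\in K$, then $v^1=v^2=\mathbf 0$, and hence $v=0$. So $K$ is proper.

By Lemma 1 and Nagumo's tangency criterion, it suffices to show that $J(x)v$ satisfies every inequality that is tight at $v\in K$.

Suppose $f_{i,U}(v)=0$. For $k\in U$, the inequality $f_{i,U\setminus\{k\}}(v)\ge0$ gives $v_i^k\le0$. Also $w_i=f_{i,U}(v)+g_{i,U^c}(v)\le0$, where $U^c=\{3,\dots,m\}\setminus U$. From (2),

$$f_{i,U}(J(x)v)=\sum_{k\in U}(\delta_i^1-\delta_i^k)v_i^k+s_i\Big(B^1v^1+\sum_{k\in U}B^kv^k\Big)_i-\Big(B^1x^1+\sum_{k\in U}B^kx^k\Big)_iw_i.$$

The first and third terms are nonnegative. So is the second, because $B^kv^k\ge-B^1(v^k)^-$ and $v^1\ge\sum_{k\in U}(v^k)^-$.

The inequalities for $g_{i,U}$ follow by exchanging viruses 1 and 2 and replacing $v$ by $-v$. ∎

The hypothesis holds on an open set of parameters. It places no restriction on viruses 1 and 2, and it allows every virus to be above its epidemic threshold.

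It also holds when all viruses are identical. Thus the systems of [1, Theorem 4], which converge to a plane of coexistence equilibria, are monotone with respect to $K$. We will see that their combination of monotonicity and three coexisting viruses is exceptional.

## IV. Lower bounds on the rank of an invariant cone

By Lemma 1, an invariant cone is preserved by the linearization along any sequence of states, whether or not that sequence is a trajectory. We exploit this by prescribing the susceptible fractions freely.

A *schedule* $\omega$ is a finite list of pairs $(s^{(j)},t_j)\in(0,1)^n\times(0,\infty)$, $j\in[p]$. We identify it with the function $s(t)$ that takes the value $s^{(j)}$ for a time $t_j$, in order. Put $T=\sum_jt_j$ and

$$M^k=e^{t_pA^k(s^{(p)})}\cdots e^{t_1A^k(s^{(1)})},\qquad\rho_k=\rho(M^k),\qquad\lambda_k=T^{-1}\log\rho_k.$$

The matrix $M^k$ is strictly positive. Hence $\rho_k$ is a simple eigenvalue, and for fixed $p$ it depends smoothly on $\omega$.

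The *leading set* of $\omega$ is the set $Q$ of viruses with the largest $\lambda_k$. Fix $k_0\in Q$. The schedule is *regular* if the functions $\lambda_k-\lambda_{k_0}$, $k\in Q\setminus\{k_0\}$, have linearly independent gradients at $\omega$. This does not depend on $k_0$, and it is automatic if $|Q|=1$.

A set $Q$ is *viable* if it is the leading set of a regular schedule. Virus $k$ is a *leader* if $\{k\}$ is viable, that is, if it grows strictly fastest under some schedule.

**Theorem 2.** Suppose that system (1) is monotone with respect to a solid cone $C$ of rank $r$.

i) If there are at least three leaders, then $r\ge2$.

ii) If $Q$ is viable, then $r\ge|Q|-1$.

To prove this, we realize a schedule using a single virus $l$. Set $x^l(t)=\mathbf 1-s(t)$ and $x^k(t)=\mathbf 0$ for $k\ne l$. Let $G_l(\omega)$ be the transition matrix of $\dot v=J(x(t))v$ over $[0,T]$. By Lemma 1, it preserves $C$.

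Let $z^k,u^k\gg\mathbf 0$ be the right and left Perron vectors of $M^k$, normalized by $\mathbf 1^\top z^k=(u^k)^\top z^k=1$. Define the linear functional $a_k(v)=(u^k)^\top v^k$.

**Lemma 2.** Let $\omega$ have leading set $Q$, let $\bar\rho=\max_k\rho_k$, and let $l\in[m]$ satisfy $Q\setminus\{l\}\ne\emptyset$. Then

$$G_l(\omega)^N=\sum_{k\in Q\setminus\{l\}}\rho_k^N\,V_{kl}\,a_k+R^N\qquad(N\ge1),\tag{3}$$

where $\rho(R)<\bar\rho$. The vector $V_{kl}$ has block $k$ equal to $z^k$, block $l$ strictly negative, and all other blocks zero. Formula (3) also holds for nearby schedules, with the same index set and with continuously varying $\rho_k$, $V_{kl}$, $a_k$ and $R$.

*Proof:* Put $\Delta(t)=\operatorname{diag}(B^l(\mathbf 1-s(t)))$. Its diagonal is bounded below by some $c>0$. By (2),

$$\dot v^k=A^k(s)v^k\quad(k\ne l),\qquad\dot v^l=(A^l(s)-\Delta)v^l-\Delta\sum_{k\ne l}v^k.$$

Variation of constants gives

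$$(G_lv)^k=M^kv^k\quad(k\ne l),\qquad(G_lv)^l=\tilde Mv^l-\sum_{k\ne l}Y^kv^k,$$

where $Y^k\gg0$ and $0\le\tilde M\le e^{-cT}M^l$. In particular, $\rho(\tilde M)<\bar\rho$.

Let block $l$ of $V_{kl}$ be $-(\rho_kI-\tilde M)^{-1}Y^kz^k$. This is strictly negative, by the Neumann series. Then $V_{kl}$ and $a_k$ are right and left eigenvectors of $G_l$ for $\rho_k$. For $j,k\in Q\setminus\{l\}$, the number $a_j(V_{kl})$ equals $1$ if $j=k$ and $0$ otherwise. Hence (3) holds with $R=G_l-\sum_k\rho_kV_{kl}a_k$.

Since $G_l$ is block triangular, the Perron–Frobenius theorem shows that all its remaining eigenvalues have modulus below $\bar\rho$. The construction needs only $\rho(\tilde M)<\rho_k$, so it extends continuously to nearby schedules. ∎

*Proof of Theorem 2, statement i):* Let viruses 1, 2 and 3 be leaders, with schedules $\omega_1,\omega_2,\omega_3$. In this proof, $\rho_k$, $a_k$ and $V_{kl}$ refer to $\omega_k$. Note that $a_l(V_{kl})<0$ for $l\ne k$.

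Take an open ball in $C$, and let $\Omega\subset C$ be the union of its images under all finite products of matrices $e^{tJ(x)}$, with $t\ge0$ and $x\in\mathcal D$. This set is open. It is connected, as one sees by shrinking the times in a product to zero.

Suppose that none of $a_1,a_2,a_3$ has a zero in $\Omega$. Then each $a_k$ has a constant sign $\sigma_k$ there. For $v\in\Omega$ and $l\ne k$, formula (3) gives

$$\rho_k^{-N}a_l\big(G_l(\omega_k)^Nv\big)\longrightarrow a_k(v)\,a_l(V_{kl}).$$

Thus $\sigma_l=-\sigma_k$ for all three pairs, which is impossible.

So $a_k(v)=0$ for some $k$ and some $v\in\Omega$. As $\Omega$ is open, we may take $v\ne0$. Fix $l\ne k$ and put $G=G_l(\omega_k)$. The numbers $\epsilon_N=\|G^Nv\|/\rho_k^N$ are positive, and they tend to zero by (3).

For any real $t$, the vector $v+t\epsilon_NV_{kl}$ lies in $\Omega$ when $N$ is large. Applying $G^N$ and rescaling gives

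$$G^Nv/\|G^Nv\|+tV_{kl}\in C.$$

Along a subsequence, the first term tends to a unit vector $v'$ with $a_k(v')=0$. Since $a_k(V_{kl})=1$, the vectors $v'$ and $V_{kl}$ span a plane, and $C$ contains this plane.

*Proof of statement ii):* A solid cone has rank at least one, so assume $|Q|\ge3$. Let $\omega$ be a regular schedule with leading set $Q$. All objects now refer to $\omega$.

Given $d\in\mathbb R^Q$, regularity provides a direction $\zeta$ in the space of schedules along which $\log\rho_k$ has derivative $d_k+c$, with $c$ independent of $k\in Q$. Thus

$$\big(\rho_k(\omega+\zeta/N)/\bar\rho\big)^N\longrightarrow e^{d_k+c}.$$

Fix $l\in Q$, and choose an operator norm with $\|R\|<\bar\rho$. This bound is uniform near $\omega$. Applying (3) to $\omega+\zeta/N$, dividing by $e^c\bar\rho^N$ and letting $N\to\infty$, we obtain

$$v\in C\ \Longrightarrow\ \sum_{k\in Q\setminus\{l\}}e^{d_k}a_k(v)V_{kl}\in C\qquad\text{for all }d\in\mathbb R^Q,\ l\in Q.\tag{4}$$

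Call $\sigma\in\{-1,1\}^Q$ *realized* if some $v\in C$ has $\operatorname{sign}a_k(v)=\sigma_k$ for all $k\in Q$. Some pattern is realized, because $C$ is solid.

Suppose that $v$ realizes $\sigma$, and that $\sigma'$ is a nonconstant pattern that differs from $\sigma$ only at $l$. Choose $k\ne l$ with $\sigma_k=-\sigma_l'$. In (4), take $d_k$ large and the other entries of $d$ zero. The resulting vector keeps the signs outside $l$. Its value under $a_l$ has sign $-\sigma_k$, because $a_l(V_{kl})<0$. Hence $\sigma'$ is realized.

The nonconstant patterns are connected by single sign changes. Indeed, each can be reduced to a pattern with one plus sign. Two such patterns are joined through a pattern with two plus signs, which is nonconstant because $|Q|\ge3$. Moreover, each constant pattern is adjacent to a nonconstant one. Therefore every nonconstant pattern is realized.

Now fix $l\in Q$. Every pattern on $Q\setminus\{l\}$ extends to a nonconstant pattern on $Q$. By (4), $C$ contains every linear combination of the $V_{kl}$ with all coefficients nonzero. Being closed, it contains their span, which has dimension $|Q|-1$. ∎

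Viable sets can be read off from equilibria.

**Lemma 3.** Let $x\in\mathcal D$ be a nonzero equilibrium, and let $Q=\{k:x^k\ne\mathbf 0\}$. If $J(x)$ is Hurwitz, or if $Q=[m]$ and $J(x)$ is nonsingular, then $Q$ is viable.

*Proof:* If $s_i=0$, then (1) would give $x_i^k=0$ for all $k$, a contradiction. So $s\gg\mathbf 0$. For $k\in Q$, the Perron–Frobenius theorem gives $x^k\gg\mathbf 0$, and $\lambda_k=0$ under the constant schedule $s$. For $k\notin Q$, the eigenvalues of $A^k(s)$ are eigenvalues of $J(x)$, so $\lambda_k<0$.

For $k\in Q$, scale the left null vector $u^k$ of $A^k(s)$ so that $(u^k)^\top x^k=1$. Then $\nabla_s\lambda_k=\operatorname{diag}(B^kx^k)u^k$. If $\sum_{k\in Q}c_k\nabla_s\lambda_k=0$, then by (2) the functional $v\mapsto\sum_{k\in Q}c_k(u^k)^\top v^k$ vanishes on the range of $J(x)$. Hence all $c_k=0$, and the schedule is regular. ∎

Consequently, a tri-virus system preserves no proper cone if it has a nondegenerate equilibrium with all three viruses. The same holds if all three boundary equilibria are locally exponentially stable, a property characterized in [1, Theorem 2].

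## V. Extinction of viruses in generic monotone networks

We now turn Theorem 2 into a statement about trajectories, with no assumption that they converge.

**Theorem 3.** Fix the infection matrices. For Lebesgue-almost every choice of healing rates, there is $\gamma>0$ with the following property. Suppose that system (1) is monotone with respect to a solid cone of rank $r$, and consider the solutions in $\mathcal D$ with $x^k(0)\ne\mathbf 0$ for all $k$.

i) For every set $Q$ of $r+2$ viruses, $\min_{k\in Q}\|x^k(t)\|=O(e^{-\gamma t})$. In particular, at most $r+1$ viruses are present at any limit point.

ii) If $r=1$, there are two viruses, independent of the solution, such that every other virus $k$ satisfies $\|x^k(t)\|=O(e^{-\gamma t})$.

For nonempty $Q\subset[m]$, define

$$\gamma_Q=\inf_\omega\Big(\max_{l\in[m]}\lambda_l(\omega)-\min_{k\in Q}\lambda_k(\omega)\Big)\ge0.$$

The main step is to convert approximate ties between growth rates into exact, regular ones.

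**Lemma 4.** Fix the infection matrices. For almost all healing rates, every $Q$ with $\gamma_Q=0$ is viable.

*Proof:* Fix $Q$. As a function of the healing rates, $\gamma_Q$ is upper semicontinuous. Viability is an open condition, by the implicit function theorem. So the exceptional set is Borel. By Fubini's theorem, it suffices to fix the $D^k$ and prove the claim for $D^k+\theta_kI$, for almost every $\theta\in\mathbb R^m$. This shift replaces $\lambda=(\lambda_1,\dots,\lambda_m)$ by $\lambda-\theta$.

Let $\Lambda$ be the bounded set of all unshifted vectors $\lambda(\omega)$. Let $\mathcal T$ be the convex set of vectors in $\mathbb R^m$ whose largest entries are exactly those indexed by $Q$. Put $\Theta=\operatorname{conv}\Lambda-\mathcal T$.

If $\gamma_Q=0$ after the shift, then $\overline\Lambda-\theta$ meets $\overline{\mathcal T}$, so $\theta\in\overline\Theta$. The boundary of a convex set has measure zero, so we may assume $\theta\in\operatorname{int}\Theta$.

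Choose a simplex $\mathcal S\subset\Theta$ with $\theta$ in its interior. Represent its vertices as elements of $\operatorname{conv}\Lambda-\mathcal T$ and interpolate. This gives schedules $\omega_1,\dots,\omega_p$ and affine maps $\alpha,\tau$ with

$$\mu=\sum_i\alpha_i(\mu)\lambda(\omega_i)-\tau(\mu)\qquad(\mu\in\mathcal S),$$

where $\alpha(\mu)$ is a probability vector and $\tau(\mu)\in\mathcal T$. Let $\omega^N(\mu)$ repeat $\omega_1$ periodically for a time $N\alpha_1(\mu)$, then $\omega_2$ for a time $N\alpha_2(\mu)$, and so on.

Repeating $\omega_i$ for a time $t$ sends its Perron vector for virus $k$ to $e^{t\lambda_k(\omega_i)}$ times a strictly positive periodic vector. It therefore sends $\mathbf 1$ to within a fixed factor of $e^{t\lambda_k(\omega_i)}\mathbf 1$. The spectral radius of a nonnegative matrix lies between its smallest and largest row sums. Hence

$$\lambda(\omega^N(\mu))=\sum_i\alpha_i(\mu)\lambda(\omega_i)+e_N(\mu),$$

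where $e_N$ is continuous and uniformly $O(1/N)$.

For large $N$, the map $\mu\mapsto\theta-e_N(\mu)$ sends $\mathcal S$ into itself. At a Brouwer fixed point,

$$\lambda(\omega^N(\mu))-\theta=\tau(\mu)\in\mathcal T.$$

So $Q$ is a leading set of the shifted system.

It remains to obtain regularity when $|Q|\ge2$. Apply Sard's theorem to the smooth map $(\lambda_k-\lambda_{k_0})_{k\in Q\setminus\{k_0\}}$, once for each number of pieces in a schedule. For almost every $\theta$, the vector $(\theta_k-\theta_{k_0})_k$ is a regular value of all these maps. Every schedule with leading set $Q$ is then regular. ∎

*Proof of Theorem 3:* Let $\underline\delta$ be the smallest healing rate and $\bar\beta$ the largest infection rate. Then

$$\dot s_i\ge\underline\delta(1-s_i)-n\bar\beta s_i.$$

After a shift of time, we may therefore assume $s(t)\ge\eta\mathbf 1$ for all $t\ge0$, with $\eta>0$. By irreducibility, we may also assume $x^k(t)\gg\mathbf 0$ for all $k$ and $t\ge0$.

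Let $\Phi^k(t,t')$ be the transition matrix of $A^k(s(t))$. For $t\ge1$, the matrix $\Phi^k(t,t-1)$ lies between the strictly positive matrices $e^{A^k(\eta\mathbf 1)}$ and $e^{A^k(\mathbf 1)}$. So the entries of $x^k(t)$ are within a fixed factor of one another.

Since $\Phi^k(t,0)x^k(0)=x^k(t)$, the number $\rho(\Phi^k(t,0))$ lies between the smallest and largest of the ratios $x_i^k(t)/x_i^k(0)$. Thus

$$\log\rho(\Phi^k(t,0))=\log\|x^k(t)\|+O(1).$$

On $[0,t]$, the function $s$ is a uniform limit of schedules. The definition of $\gamma_Q$ now gives

$$\min_{k\in Q}\|x^k(t)\|\le c\,e^{-\gamma_Qt}\max_l\|x^l(t)\|=O(e^{-\gamma_Qt}).\tag{5}$$

Take healing rates as in Lemma 4, and choose $\gamma>0$ below $\gamma_Q$ for every nonviable $Q$. By Theorem 2 ii), no set of $r+2$ viruses is viable, so (5) gives statement i). If $r=1$, Theorem 2 i) allows at most two leaders. Applying (5) to each remaining singleton gives statement ii). ∎

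**Remark 1.** The exceptional set of measure zero cannot be removed. Identical viruses above the epidemic threshold preserve a proper cone, by Theorem 1. Yet they have the equilibria $(\alpha_1\tilde x,\dots,\alpha_m\tilde x)$, where $\tilde x$ is the single-virus endemic equilibrium and $\alpha$ is any probability vector.

**Remark 2.** The initial presence of all viruses is also needed. By Theorem 1, every system becomes monotone when two sufficiently strong viruses are added. Its dynamics are unchanged on the face where these two are absent.

## VI. Stable coexistence with a cone of the least possible rank

The next construction shows that Theorems 2 ii) and 3 i) are sharp. It uses one node with slow healing, and fast healing elsewhere.

**Theorem 4.** Put $L=30nm^2$. Suppose that $1\le\beta_{ij}^k\le2$ for all $i,j,k$, that $\delta_1^k\le1$, and that $\delta_i^k\ge L$ for $i\ge2$.

i) System (1) is monotone with respect to a complemented, $(m-1)$-solid cone of rank $m-1$.

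ii) If $n\ge m$, then on a nonempty open set of such parameters there is a locally exponentially stable equilibrium with all $m$ viruses present.

*Proof of statement i):* Put

$$h_k=v_1^k,\qquad f_k=\max_{i\ge2}|v_i^k|,\qquad H=\max_k|h_k|,\qquad\epsilon=\frac1{3m}.$$

Let $C$ be the set on which the three functions

$$\psi_0=\epsilon H-\max_kf_k,\qquad\psi_\pm=\max_k(\pm h_k-f_k)$$

are nonnegative. It is closed and stable under real scalars.

All three functions are positive at the nonzero points of the $(m-1)$-dimensional subspace $\{f_1=\dots=f_m=0,\ \sum_kh_k=0\}$. The subspace $\{h_1=\dots=h_m\}$ has codimension $m-1$ and meets $C$ only at $0$. Hence $C$ has rank $m-1$ and the other stated properties.

Fix $x\in\operatorname{int}\mathcal D$, and let $\dot v=J(x)v$. By Lemma 1, it suffices to show that at any nonzero $v\in C$, each of the three functions that vanishes has a positive right derivative. At such a point $H>0$, and all entries of $v$ have modulus at most $H$. From (2),

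$$|\dot v_i^k+\delta_i^kv_i^k|\le2nH+2nmH\le4nmH.$$

In particular, $|\dot h_k|\le5nmH$. If $\psi_0=0$, its right derivative is at least $(L\epsilon-4nm-5nm\epsilon)H$. This is positive, since $L\epsilon=10nm$.

Suppose $\psi_-=0$. Then every $h_k\ge-\epsilon H$, so some $h_k$ equals $H$. Consequently,

$$w_1>2H/3,\qquad|w_i|\le H/3\quad(i\ge2).$$

Choose $l$ with $h_l=-f_l$, and put $\kappa=(B^lx^l)_1>0$. All entries of $v^l$ have modulus at most $f_l$, and $(B^lx^l)_i\le2\kappa$ for all $i$. Thus the right derivatives satisfy

$$\dot h_l\le(1+2n)f_l-\kappa w_1,\qquad\dot f_l\le(2n-L)f_l+2\kappa H/3.$$

Their sum is negative, so $\psi_-$ has a positive right derivative. The case $\psi_+=0$ follows by replacing $v$ by $-v$.

*Proof of statement ii):* Give all viruses the healing rates $\delta_1=1/2$ and $\delta_i=2L$ for $i\ge2$. Choose $\tau>0$ so that the numbers $\pi_i=1/(\delta_i+\tau)$ sum to $2/3$.

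Since $n\ge m$, there are vectors $y^1,\dots,y^m$ orthogonal to $\pi$ that sum to zero and span a space of dimension $m-1$. Scale them so that all entries have modulus below $1/2$. Put

$$b^k=\tfrac32\mathbf 1+y^k,\qquad B^k=b^k\mathbf 1^\top,\qquad\xi=\frac{2\tau}{3m},\qquad x_i^k=\xi\pi_ib_i^k.$$

Then $\mathbf 1^\top x^k=\xi$ and $s_i=1-\tau\pi_i=\delta_i\pi_i$. Hence $s_i(B^kx^k)_i=\delta_ix_i^k$, and $x$ is an equilibrium. The $b^k$ are linearly independent, because their span contains $\mathbf 1$ and all the $y^k$. So the $x^k$ are linearly independent too.

Let $\mathcal V=\frac12\sum_{k,i}(v_i^k)^2/(\delta_ix_i^k)$. Along $\dot v=J(x)v$,

$$\dot{\mathcal V}=\sum_k\Big[\frac{(\mathbf 1^\top v^k)^2}{\xi}-\sum_i\frac{(v_i^k)^2}{x_i^k}\Big]-\sum_i\frac{w_i^2}{s_i}.$$

By the Cauchy–Schwarz inequality, each bracket is nonpositive, and it vanishes only if $v^k$ is a multiple of $x^k$. If all brackets vanish and $w=\mathbf 0$, linear independence gives $v=0$. Therefore $J(x)$ is Hurwitz.

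The parameters satisfy the hypotheses strictly, and a Hurwitz equilibrium persists under small perturbations. ∎

## VII. Tri-virus networks without invariant cones

For three viruses, Theorems 1 and 4 give open sets on which the least rank of a solid invariant cone is one and two, respectively. On other networks, [1, Theorem 1] extends to every nontrivial rank.

**Theorem 5.** Let $m=3$, and let $n\ge3$ be odd. On a nonempty open set of parameters, system (1) is not monotone with respect to any $r$-solid cone of rank $r$, for any $1\le r\le3n-1$.

**Lemma 5.** Suppose that a real matrix $J$ has a simple nonreal pair of eigenvalues with real part $\alpha$. Suppose also that exactly $r-1$ eigenvalues have larger real part, and that all others have smaller real part. Then no $r$-solid cone of rank $r$ is preserved by $e^{tJ}$ for all $t\ge0$.

*Proof:* Suppose $C$ is such a cone. Subtracting $\alpha I$, we may assume $\alpha=0$. Let $E^+$, $E^0$ and $E^-$ be the unstable, center and stable subspaces.

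The cone contains an open family of $r$-dimensional subspaces. Choose one, $W$, that projects onto $E^+$ and projects injectively into $E^+\oplus E^0$. There is then a vector $v\in W\cap(E^0\oplus E^-)$ with nonzero component in $E^0$. Let $\iota:E^+\to W$ be a linear right inverse of the projection.

Take $y^+\in E^+$ and $y^0\in E^0\setminus\{0\}$. The flow on $E^0$ is conjugate to a rotation. So there are $c>0$ and $t_j\to\infty$ with $ce^{t_jJ}v\to y^0$. Since $e^{-t_jJ}y^+\to0$ and the forward flow is bounded on $E^0\oplus E^-$,

$$e^{t_jJ}\big(cv+\iota(e^{-t_jJ}y^+)\big)\longrightarrow y^0+y^+.$$

Hence $C$ contains $E^+\oplus E^0$, which has dimension $r+1$. This is a contradiction. ∎

*Proof of Theorem 5:* Let $P$ be the permutation matrix of a directed $n$-cycle. Let $S$ be a symmetric, stochastic, irreducible tridiagonal matrix; its eigenvalues are real and simple. Put

$$(B^1,B^2,B^3)=(10P,14S,16S),\qquad(D^1,D^2,D^3)=(I,d_2I,d_3I),$$

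with $d_2$ close to $2$ and $d_3$ close to $3$.

Under the constant schedule $\sigma\mathbf 1$, the growth rates are $10\sigma-1$, $14\sigma-d_2$ and $16\sigma-d_3$. The values $\sigma=1/8,\,3/8,\,3/4$ show that all three viruses are leaders. Theorem 2 excludes $r=1$.

For $\tau\in(-1,1)$, consider the state $(\mathbf 0,\mathbf 0,|\tau|\mathbf 1)$ if $\tau\le0$, and $(\tau\mathbf 1,\mathbf 0,\mathbf 0)$ if $\tau\ge0$. The Jacobian there is block triangular, with diagonal blocks

$$10(1-|\tau|)P-(1+10\tau^+)I,\qquad14(1-|\tau|)S-d_2I,\qquad16(1-|\tau|)S-(d_3+16\tau^-)I.$$

Follow one nonreal pair of eigenvalues of the first block. The number $j$ of eigenvalues of that block to its right is constant. Let $c(\tau)$ count the eigenvalues of the other two blocks to its right. Then $c=0$ near $\tau=-1$, and $c=2n$ near $\tau=1$.

All real parts are piecewise affine in $\tau$. Choose $d_2$, and then $d_3$, outside finite sets so that, for every pair, these $2n$ real eigenvalues meet its real part at finitely many values of $\tau$, one at a time. Then $c$ takes every value in $\{0,\dots,2n\}$ between the crossings. Lemmas 1 and 5 exclude each rank $r=j+c+1$.

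The rightmost nonreal pair has $j=1$. Since $n$ is odd, the leftmost has $j=n-2$. These two pairs exclude $2\le r\le2n+2$ and $n-1\le r\le3n-1$, which covers all remaining ranks.

Only finitely many open conditions were used, so the conclusion holds for all nearby parameters. ∎

## VIII. An Example

Let $n=2$ and $D^1=D^2=D^3=I$, and take

$$B^1=\begin{bmatrix}3&1\\1&1\end{bmatrix},\qquad B^2=\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad B^3=b\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

For $1/2<b\le1$, all three viruses are above the epidemic threshold. By Theorem 1, the system preserves a proper cone.

Under a constant schedule, $\lambda_k+1=\rho(\operatorname{diag}(s)B^k)$. As $s$ tends to $(1,0)$, $(0,1)$ and $(1,1)$, these three numbers tend to

$$(3,1,b),\qquad(1,3,b),\qquad(2+\sqrt2,\,2+\sqrt2,\,2b),$$

respectively. For $1+1/\sqrt2<b<3$ there are therefore three leaders, and by Theorem 2 no proper cone is invariant.

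The signed graph of the Jacobian is the same in both ranges of $b$. No test based on that graph can therefore decide whether a proper invariant cone exists.

## IX. Conclusion

The non-monotonicity theorem of [1] does not extend to arbitrary proper cones without further hypotheses. For almost all healing rates, it does extend whenever three viruses can each survive from some initial state with all viruses present. More generally, coexistence of $q$ viruses from such a state generically requires a solid invariant cone to have rank at least $q-1$, and this rank is attained.

Two questions remain open. The first is whether identical viruses give the only tri-virus systems that preserve a proper cone and in which all three viruses persist together. The second concerns state-dependent cones, to which our lower bounds do not apply.
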